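\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,enumerate}

\newtheorem{Fact}{Fact}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Asm}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ba}{\bm a}
\newcommand{\bc}{\bm c}
\newcommand{\bs}{\bm s}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bA}{\bm A}
\newcommand{\bal}{\bm\alpha}
\newcommand{\bbe}{\bm\beta}
\newcommand{\bSig}{\bm\Sigma}
\newcommand{\bone}{\bm 1}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\conv}{conv}
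\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Probabilistic Simplex Component Analysis under Endmember Variability:\\ Nonparametric Identifiability and Minimax Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic simplex component analysis (PRISM) identifies the fixed vertices of a simplex from noisy mixtures. In hyperspectral unmixing the vertices, or endmembers, vary from pixel to pixel. This study shows that their entire distributions can be identified within two nonparametric classes. We assume independent random vertices, Dirichlet weights with parameters at most one (the uniform prior of PRISM is included), and Gaussian noise. In the first class, each vertex is a Gaussian mixture with finitely many nonzero covariances and an arbitrary compactly supported distribution of means, and the Dirichlet parameters sum to more than one. The data distribution then determines the number of vertices, their distributions, the Dirichlet parameters and the noise covariance, in every dimension and with no separation condition. In the second class, the vertex distributions are bounded and otherwise arbitrary, and the number of vertices and the sum of the Dirichlet parameters are known. Identifiability holds when the convex hulls of the supports are farther apart than they are wide. This threshold is sharp in dimension two and above. For this class, with uniform weights, a fixed separation margin and a fixed known positive noise level, the minimax error for the mean vertices from $T$ points is $T^{-\Theta(1/\log\log T)}$. Under a stronger separation, it is of order $T^{-1/2}$ when the noise variance is at most a small multiple of $1/\log T$.
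\end{abstract}

\section{Introduction}

Suppose that every data point is drawn from a simplex of its own. The vertices of that simplex are random, each with an unknown distribution, and we see just one noisy point before they are drawn again. Can the distribution of each vertex be recovered? One observed distribution has to determine many unknown ones, so a negative answer seems likely. We will give positive answers for two infinite-dimensional classes of vertex distributions.

\subsection{Background and State of the Art}

Simplex component analysis with \emph{fixed} vertices has a well-developed theory. Volume minimization identifies the vertices from sufficiently spread noiseless data \cite{lin}. Wu, Ma, Li, So and Sidiropoulos \cite{prism} formulated PRISM, in which the weights are uniform and the noise is Gaussian of known variance. They proved that affinely independent vertices are identifiable at every noise level. Sample complexity bounds appear in \cite{agr,najafi,saberi}. For Dirichlet topic models with fixed topics, Do \emph{et al.}\ \cite{do} obtained identifiability without linear independence.

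The main application, hyperspectral unmixing, violates the premise of fixed vertices. The spectrum of a material changes across a scene, and this \emph{endmember variability} is a central difficulty of the field \cite{zare,borsoi}. A standard response is to treat each endmember as random. The distributions in use include Gaussians \cite{stein,eches}, Gaussian mixtures \cite{zhou} and beta distributions \cite{du}. Variability is mentioned as a possible extension in \cite{prism}. Li \emph{et al.}\ \cite{helen} developed a variational method for it, and they hold the endmembers constant over patches to counter ill-posedness.

These works concentrate on algorithms, and they leave open whether the distributions being fitted are determined by the data. One can instead regard variability as a bounded perturbation and apply a robustness theorem such as \cite{barbarino}. The error bound then depends on the size of the variability and does not vanish as more data arrive.

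\subsection{Contributions of the Present Study}

We work with independent vertices, Gaussian noise, and Dirichlet weights whose parameters are at most one. There are three results.

\emph{1) Identifiability without separation:}
Let each vertex be a Gaussian mixture with finitely many nonzero covariances and any compactly supported distribution of means. Let the Dirichlet parameters sum to more than one. Within this class, every part of the model is identifiable, including the number of vertices, the Dirichlet parameters and the noise covariance (Theorem~\ref{thm:G}). The vertex distributions may overlap or coincide, and a single spectral band suffices. The class contains the Gaussian and Gaussian-mixture endmember distributions of \cite{stein,eches,zhou}, with no bound on the number of components.

\emph{2) A sharp threshold for bounded variability:}
Let the number of vertices and the sum of the Dirichlet parameters be known. Arbitrary bounded vertex distributions are identifiable among models in which the convex hulls of the supports have diameters smaller than their mutual distances. In dimension two and above, allowing equality destroys identifiability, even of the mean vertices (Theorem~\ref{thm:B}).

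\emph{3) The statistical cost of variability:}
Consider bounded variability with a separation margin, uniform weights, and known noise variance $\sigma^2$. We determine the minimax error for the mean vertices, up to constants in the exponent, jointly in $\sigma$ and the data size $T$. For fixed $\sigma>0$ it is $T^{-\Theta(1/\log\log T)}$. If each vertex is also well separated from the convex hull of the others and $\sigma^2\log T$ is small, the error has the parametric order $T^{-1/2}$ (Theorem~\ref{thm:rate}).

\subsection{Comparison with Related Studies and Organization}

The closest result is the identifiability theorem of \cite{prism}, which concerns point-mass vertex distributions. Dharmawan and Chin \cite{graded} recently studied identifiability for a related graded Gaussian mixture model. We know of no published identifiability theorem for nonparametric vertex distributions in the present model.

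Several of our tools come from elsewhere. We start from the classical product formula for Dirichlet averages \cite{carlson}, which has been used to characterize particular randomly weighted averages \cite{vanassche,soltani}. It turns our problem into one of unique factorization. For Gaussian mixtures we solve that problem with an elementary version of the Stokes automorphism of differential Galois theory \cite{vdps}. For bounded vertices we use the Markov--Krein correspondence \cite{krein,kerov}. Its multivariate form was studied by Kerov and Tsilevich \cite{kt} for positive parameter measures, whereas we need a form that covers every compactly supported distribution. Hermite moment estimates and moment-matching lower bounds are used as in \cite{wuyang}.

Section~\ref{sec:pre} collects background and Section~\ref{sec:form} gives the model. Sections~\ref{sec:G}--\ref{sec:rate} present the three results, and Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

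\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

Vectors and matrices are in boldface, $\|\cdot\|$ is the Euclidean norm, $\ii=\sqrt{-1}$, and $t_+=\max\{t,0\}$. Complex powers are principal. For a multi-index $\bbe$, we write $\bx^{\bbe}$ for the monomial and $|\bbe|$ for its degree. The divided difference of $f$ at $b_1,\dots,b_N$ is $f[b_1,\dots,b_N]$. The distance $\dist(K,K')$ between two sets is the infimum of the distances between their points. To avoid a clash of terms, Schwartz distributions are called \emph{generalized functions}, and $\langle\tau,g\rangle$ denotes their action on a smooth $g$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Dirichlet Averages}

\begin{Fact}[see \cite{carlson}]\label{fact:dir}
Let $\bs\sim\Dir(\bal)$, $\alpha_0=\sum_{n=1}^N\alpha_n$, and $b_1,\dots,b_N\in\R$.
\begin{enumerate}[(a)]
\item If $z\notin\R$ or $z>\max_n b_n$, then $\E(z-\sum_n s_nb_n)^{-\alpha_0}=\prod_n(z-b_n)^{-\alpha_n}$.
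\item (Hermite--Genocchi) If $\bal=\bone$ and $f$ is smooth, then $\E f^{(N-1)}(\sum_ns_nb_n)=(N-1)!\,f[b_1,\dots,b_N]$.
\item (Aggregation) The ratio $s_1/(s_1+s_2)$ is $\mathrm{Beta}(\alpha_1,\alpha_2)$. It is independent of $(s_1+s_2,s_3,\dots,s_N)$, which is $\Dir(\alpha_1+\alpha_2,\alpha_3,\dots,\alpha_N)$.
\end{enumerate}
\end{Fact}

\subsection{The Markov--Krein Correspondence}

\begin{Fact}[see \cite{krein,kerov}]\label{fact:mk}
Let $0<\alpha\le1$, and let $a$ be a random variable in $[l,l']$. There is a measurable $\psi:[l,l']\to[0,\alpha]$ such that
\begin{equation}\label{eq:mk}
\E(z-a)^{-\alpha}=(z-l)^{-\alpha}\exp\int_l^{l'}\frac{\psi(t)}{z-t}\dd t,\qquad z>l'.
\end{equation}
For $\alpha=1$, every measurable $\psi:[l,l']\to[0,1]$ arises in this way, and $\E a=l+\int\psi$.
\end{Fact}

The classical statement is the case $\alpha=1$, and the case $\alpha<1$ reduces to it. Indeed, $(\E(z-a)^{-\alpha})^{1/\alpha}$ maps the upper half-plane into the lower one, has real boundary values off $[l,l']$, and is asymptotic to $1/z$. It is therefore the Cauchy transform of a distribution on $[l,l']$.

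\section{PRISM with Random Vertices}\label{sec:form}

The data points $\by_1,\dots,\by_T\in\R^M$ are independent copies of
\begin{equation}\label{eq:model}
\by=\bx+\bv,\qquad \bx=\sum_{n=1}^Ns_n\ba_n,\qquad N\ge2.
\end{equation}
The following assumptions are in force throughout.

\begin{Asm}
The vertex $\ba_n$ has distribution $P_n$, and $\ba_1,\dots,\ba_N,\bs,\bv$ are independent.
\end{Asm}
\begin{Asm}
The weights satisfy $\bs\sim\Dir(\bal)$, with $0<\alpha_n\le1$ for $n=1,\dots,N$.
\end{Asm}
\begin{Asm}
The noise satisfies $\bv\sim\mathcal N(\bm0,\bSig)$, with $\bSig$ positive semidefinite.
\end{Asm}

The setting of \cite{prism} has point masses $P_n$, $\bal=\bone$ and $\bSig=\sigma^2\bm I$. A \emph{model} $\theta$ consists of $N$, the pairs $(\alpha_n,P_n)$, and $\bSig$. Two models are \emph{equivalent} if they agree after the pairs are relabeled. A class of models is \emph{identifiable} if any two members with the same distribution of $\by$ are equivalent. Primes will mark the objects of a second model.

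For $M=1$, Fact~\ref{fact:dir}(a) and independence give
\begin{equation}\label{eq:prod}
\E(z-x)^{-\alpha_0}=\prod_{n=1}^NF_n(z),\qquad F_n(z)=\E(z-a_n)^{-\alpha_n},\qquad z\notin\R.
\end{equation}
Thus we see a product and want its factors. Some restriction on the factors is unavoidable.

\begin{Fact}\label{fact:twin}
Let $M=1$ and $\bal=\bone$. Every model has the same data distribution as a model whose $N$ vertices are identically distributed.
\end{Fact}

To see this, note that each $F_n$ has argument in $(-\pi,0)$ on the upper half-plane. So does the geometric mean $F$ of the $F_n$, and $\ii\eta F(\ii\eta)\to1$ as $\eta\to\infty$. Hence $F$ is the Cauchy transform of a distribution, which we assign to every vertex. The product \eqref{eq:prod} is unchanged, and it determines the distribution of $x$.

\section{Identifiability without Separation}\label{sec:G}

\subsection{The Identifiability Result}

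Let $\cG$ be the set of distributions on $\R^M$ that can be written as a finite sum
\begin{equation}\label{eq:G}
P=\sum_k\nu_k*\mathcal N(\bm0,\bm C_k).
\end{equation}
Here each $\nu_k$ is a positive measure with compact support, and each $\bm C_k$ is a nonzero positive semidefinite matrix. Point masses $\nu_k$ give the finite Gaussian mixtures. The set $\cG$ also contains every compactly supported distribution after an arbitrarily slight Gaussian smoothing.

\begin{Theorem}\label{thm:G}
For every $M\ge1$, the class of models with $\alpha_0>1$ and $P_1,\dots,P_N\in\cG$ is identifiable. That is, within this class the distribution of $\by$ determines $N$, $\bSig$, and the pairs $(\alpha_n,P_n)$ up to order.
\end{Theorem}

\begin{Remark}
The condition $\alpha_0>1$ is automatic for uniform weights. By the Kullback--Leibler inequality, Theorem~\ref{thm:G} also has a likelihood form. Among models of the class with positive definite $\bSig$, the expected log likelihood is maximized only by the true model and its relabelings.
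\end{Remark}

\subsection{An Intuitive Proof}

Take $M=1$, $\bal=\bone$, no noise and known $N$, and let all the variances in \eqref{eq:G} equal $1/2$. The density of $P_n$ is then $p_n(z)=e^{-z^2}L_n(z)$, where $L_n$ is entire and grows at most exponentially. The restrictions of $F_n$ to the upper and lower half-planes extend to entire functions $F_n^+$ and $F_n^-$, with $F_n^--F_n^+=2\pi\ii p_n$.

The data determine $\prod_nF_n^+$. Continuing it into the lower half-plane gives
\[
\prod_n\big(F_n^-(z)-2\pi\ii L_n(z)e^{-z^2}\big).
\]
This is a polynomial in $e^{-z^2}$ whose coefficients grow at most exponentially. Along the imaginary axis $e^{-z^2}$ grows much faster, so each coefficient is determined separately. We may therefore treat $e^{-z^2}$ as a free variable. The roots of the polynomial give the $N$ ratios $F_n^-/p_n$. Finally, Liouville's theorem shows that such a ratio determines $P_n$.

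The formal proof must also handle unequal variances and unknown $N$, $\bal$ and $\bSig$. It is given in Appendices~\ref{app:spaces} and~\ref{app:G}.

\section{A Sharp Threshold for Bounded Variability}\label{sec:B}

\subsection{The Identifiability Result}

Reflectances are bounded, so it is desirable to have a result that does not rely on Gaussian tails. For compactly supported $P_n$, let $K_n=\conv(\supp P_n)$. Consider the condition
\begin{equation}\label{eq:sep}
\max_n\diam K_n<\min_{n\ne m}\dist(K_n,K_m).
\end{equation}

\begin{Theorem}\label{thm:B}
\begin{enumerate}[(a)]
\item Fix $M$, $N$ and $\alpha_0$. The class of models with compactly supported $P_n$ satisfying \eqref{eq:sep} is identifiable.
\item For every $M\ge2$ and $N\ge2$, there are two models with $\bal=\bone$ and with equality in \eqref{eq:sep} that have the same data distribution and different sets of mean vertices.
\end{enumerate}
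\end{Theorem}

The $P_n$ may be discrete, continuous or singular, and $N$ may exceed $M+1$. For fixed vertices, \eqref{eq:sep} only asks that they be distinct.

\subsection{Unmixing Is Clustering}

The next proposition, proved in Appendix~\ref{app:tau}, converts Dirichlet mixing into addition and preserves the location of each vertex.

\begin{Prop}\label{prop:tau}
Let $0<\alpha\le1$, and let $\ba\sim P$ lie in the unit ball. There is a unique compactly supported generalized function $\tau$ with $\langle\tau,1\rangle=\alpha$ and
\begin{equation}\label{eq:tau}
\log\E(1-\bu^\top\ba)^{-\alpha}=\sum_{k\ge1}\frac1k\big\langle\tau,(\bu^\top\cdot)^k\big\rangle\quad\text{for all small $\bu$.}
\end{equation}
It is supported in $\conv(\supp P)$. For smooth $g$ supported in the ball of radius $2$, we have $|\langle\tau,g\rangle|\le C\|g\|_{C^{M+2}}$, where $C$ depends only on $M$.
\end{Prop}

Let $\tau_n$ correspond to $(\alpha_n,P_n)$. Applying Fact~\ref{fact:dir}(a) to the projections $\bu^\top\ba_n$, with $z=1$, gives
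\begin{equation}\label{eq:add}
\log\E(1-\bu^\top\bx)^{-\alpha_0}=\sum_{k\ge1}\frac1k\big\langle\tau,(\bu^\top\cdot)^k\big\rangle,\qquad\tau=\sum_{n=1}^N\tau_n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:B}(a)]
Take two models with the same data distribution, and rescale so that all supports lie in the unit ball. Since $|\log\E e^{\bu^\top\by}-\bu^\top\bSig\bu/2|\le\|\bu\|$ for all $\bu$, we have $\bSig=\bSig'$. Hence $\bx$ and $\bx'$ have the same distribution. By \eqref{eq:add} and $\alpha_0=\alpha_0'$, the sums $\tau$ and $\tau'$ agree on polynomials. Polynomials are dense in $C^\infty(\R^M)$, so $\tau=\tau'$.

The sets $\supp\tau_n\subseteq K_n$ are nonempty and disjoint, and they partition $\supp\tau$. Let $r=\max_n\diam K_n$. By \eqref{eq:sep}, two points of $\supp\tau$ lie in the same cell exactly when their distance is at most $r$. The same holds for the second model with a number $r'$, and we may assume $r\le r'$. The first partition then refines the second. Both have $N$ cells, so they coincide.

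After relabeling, $\tau_n=\tau_n'$. Their total masses give $\alpha_n=\alpha_n'$, and \eqref{eq:tau} shows that $P_n$ and $P_n'$ have the same moments. Being compactly supported, they are equal.
\end{proof}

\subsection{Why the Threshold Is Sharp}

\begin{proof}[Proof of Theorem~\ref{thm:B}(b)]
Let $\bc_1,\dots,\bc_4$ be consecutive corners of a unit square. Let $P_{jk}$ be the distribution of $b\bc_j+(1-b)\bc_k$ with $b\sim\mathrm{Beta}(1/2,1/2)$. Give the first two vertices the distributions $(P_{12},P_{34})$ in one model and $(P_{23},P_{41})$ in the other. Any further vertices are common fixed points, at distance more than $1$ from the square and from one another. Use the same noise in both models.

Both sides of \eqref{eq:sep} equal $1$. By Fact~\ref{fact:dir}(c), in either model $\bx$ is an average of the four corners and the fixed points with $\Dir(\frac12,\frac12,\frac12,\frac12,1,\dots,1)$ weights. The first two mean vertices are the midpoints of different pairs of opposite sides.
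\end{proof}

\section{Estimation from Finite Data}\label{sec:rate}

\subsection{The Minimax Result}

In this section $\bal=\bone$ and $\bSig=\sigma^2\bm I$, with $\sigma$ known. Fix $M$, $N$ and $r,\gamma>0$. Let $\cB$ be the class of models whose $K_n$ lie in the unit ball and satisfy
\[
\diam K_n\le r,\qquad\dist(K_n,K_m)\ge r+\gamma\quad(n\ne m).
\]
Let $\cS\subseteq\cB$ be the subclass in which also
\[
\dist\Big(K_n,\conv\bigcup_{m\ne n}K_m\Big)\ge2r+\gamma\quad\text{for every $n$.}
\]
The subclass covers moderate variability around the vertices of a simplex. We call either class \emph{nondegenerate} if it contains a model of fixed vertices in the open unit ball for which its distance inequalities are strict.

We estimate the mean vertices $\bA(\theta)=[\E\ba_1,\dots,\E\ba_N]$. Let $d(\bA,\bA')$ be the largest distance between corresponding columns, minimized over permutations. The minimax error of a class $\mathcal C$ is
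\[
\mathcal R(\mathcal C)=\inf_{\hat\bA}\sup_{\theta\in\mathcal C}\E\,d\big(\hat\bA(\by_1,\dots,\by_T),\bA(\theta)\big).
\]
In this section and its proofs, constants depend only on $M,N,r,\gamma$.

\begin{Theorem}\label{thm:rate}
Let $T\ge2$, $\sigma\ge0$, and
\[
L=\frac{\log T}{\log(e+\sigma^2\log T)}.
\]
\begin{enumerate}[(a)]
\item If $\mathcal C\in\{\cB,\cS\}$ is nondegenerate, then $ce^{-CL}\le\mathcal R(\mathcal C)\le Ce^{-cL}$.
\item If $\cS$ is nondegenerate, then $cT^{-1/2}\le\mathcal R(\cS)\le C(T^{-1/2}+e^{-c/\sigma^2})$. The last term is read as zero when $\sigma=0$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
On $\cS$, variability alone does not change the order $T^{-1/2}$, although the $N$ vertex distributions are unknown. This order persists while $\sigma^2\log T$ is below a constant. For fixed $\sigma>0$, the error eventually decays more slowly than every power of $1/T$, and faster than every power of $1/\log T$.
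\end{Remark}

\subsection{A Moment-Fitting Scheme}

For two models, set $D_k(\theta,\theta')=\max_{|\bbe|\le k}|\E\bx^{\bbe}-\E(\bx')^{\bbe}|$. The following quantitative form of Theorem~\ref{thm:B}(a) is proved in Appendix~\ref{app:stab}.

\begin{Prop}\label{prop:stab}
There is a constant integer $k_0$ such that the following hold for all $\theta,\theta'\in\cB$.
\begin{enumerate}[(a)]
\item If $D_{k_0}\le1/k_0$, then after relabeling $\dist(K_n,K_n')\le\gamma/4$ for all $n$.
\item For every $k\ge1$, we have $d(\bA(\theta),\bA(\theta'))\le Ce^{-ck}+C^kD_k$.
\end{enumerate}
\end{Prop}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}(a)]
Define the Hermite polynomial $h_{\bbe}(\by)=\E_{\bm g}(\by+\ii\sigma\bm g)^{\bbe}$, where $\bm g\sim\mathcal N(\bm0,\bm I)$. The entries of $\bv+\ii\sigma\bm g$ are independent and rotation invariant in $\Cx$, so $\E h_{\bbe}(\by)=\E\bx^{\bbe}$. Their $2k$th absolute moments equal $(2\sigma^2)^kk!$. The inequalities of Jensen, H\"older and Minkowski therefore give
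\[
\E|h_{\bbe}(\by)|^2\le(1+\sigma\sqrt{2k})^{2k},\qquad|\bbe|\le k.
\]
Take a finite subset of $\mathcal C$ that is $T^{-1/2}$-dense for $D_k$. Let $\hat\theta$ be a member whose moments up to degree $k$ are closest, in the maximum norm, to the sample means of the $h_{\bbe}$. Then
\begin{equation}\label{eq:fit}
\E D_k(\hat\theta,\theta)\le3(k+1)^M(1+\sigma\sqrt{2k})^kT^{-1/2}.
\end{equation}
By Proposition~\ref{prop:stab}(b), the expected error of $\bA(\hat\theta)$ is at most
\[
Ce^{-ck}+\big(C(1+\sigma\sqrt k)\big)^kT^{-1/2}.
\]
Choose $k=\lfloor\varepsilon L\rfloor$ for a small constant $\varepsilon\le1$. If $k=0$, the claimed bound is trivial. Otherwise $k\le\log T$, so $\log(C(1+\sigma\sqrt k))\le C\log(e+\sigma^2\log T)$. For small $\varepsilon$, the second term is thus at most $T^{-1/4}\le e^{-L/4}$.
\end{proof}

Appendix~\ref{app:low} proves the lower bounds. The upper bound in (b) is obtained in Appendix~\ref{app:root}, by refining $\hat\theta$ with a contour integral.

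\section{Conclusion and Discussion}\label{sec:con}

For independent random vertices, Dirichlet parameters at most one and Gaussian noise, we reached the following conclusions.
\begin{enumerate}[1.]
\item Within the Gaussian-mixture class $\cG$, and for $\alpha_0>1$, the whole model is identifiable regardless of overlap and dimension.
\item With $N$ and $\alpha_0$ known, arbitrary bounded vertex distributions are identifiable under \eqref{eq:sep}. For $M\ge2$ the inequality must be strict.
\item For uniform weights and known noise, the mean vertices can be estimated consistently over $\cB$. The parametric rate is attainable over $\cS$ at low noise. At fixed positive noise, no polynomial rate is possible over either class, if it is nondegenerate.
\end{enumerate}

The results have limits. Identifiability holds within the stated classes, and Fact~\ref{fact:twin} shows that it cannot hold against all alternatives. Theorem~\ref{thm:G} gives no rate. The exponents in Theorem~\ref{thm:rate}(a) match only up to constants, and we make no claim that the moment fit is computationally efficient. Dependent vertices and Dirichlet parameters above one are not covered.

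\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{subsection}{0}

\subsection{Functions Graded by Gaussian Growth}\label{app:spaces}

Write $z=\xi+\ii\eta$. For $\lambda\ge0$, let $\cE_\lambda^\pm$ be the space of functions $f:\R\to\Cx$ that extend continuously to the half-plane $\pm\eta\ge0$, holomorphically in its interior, with
\[
|f(z)|\le C\exp\big(C|z|+\lambda(\eta^2-\xi_+^2)\big)
\]
for some $C$ depending on $f$. The extension is unique. We call $\lambda$ the \emph{grade}. Grades add under multiplication.

Fix $\delta\ge0$, and let $\varphi$ be the $\mathcal N(0,\delta)$ density. Define
\[
Hf=\varphi*f,\qquad I^\beta f(z)=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1}f(z+t)\dd t\quad(\beta>0),\qquad\rho(\lambda)=\frac{\lambda}{1+2\delta\lambda}.
\]
We take $I^0$ to be the identity, and likewise $H$ when $\delta=0$.

\begin{Lemma}\label{lem:grade}
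Fix either sign.
\begin{enumerate}[(a)]
\item If a finite sum $\sum_\lambda f_\lambda$ vanishes, with $f_\lambda\in\cE_\lambda^\pm$ and distinct $\lambda$, then every $f_\lambda$ vanishes.
\item $H$ maps $\cE_\lambda^\pm$ into $\cE_{\rho(\lambda)}^\pm$ for $\lambda\ge0$, and $I^\beta$ maps $\cE_\lambda^\pm$ into itself for $\lambda>0$.
\item For $\lambda>0$, both operators are injective on $\cE_\lambda^\pm$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By conjugation it suffices to treat the sign $+$.

(a) Suppose not, and let $\lambda$ be the largest grade with $f_\lambda\ne0$. For large $C$, the function
\[
B(z)=f_\lambda(z)\exp\big(\lambda z^2-C(1-\ii)z\big)
\]
is bounded in the first quadrant. Since $f_\lambda$ is a sum of terms of smaller grade, $|B(\ii\eta)|\le Ce^{-\varepsilon\eta^2}$ for some $\varepsilon>0$. Now $b(z)=B(\sqrt z)$ is a nonzero bounded holomorphic function on the upper half-plane, continuous up to the boundary. Every such function satisfies $\int_\R\log|b(t)|\,(1+t^2)^{-1}\dd t>-\infty$ \cite{koosis}. This contradicts the bound $\log|b(t)|\le C-\varepsilon|t|$ for $t<0$.

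(b) The integral $\int_0^\infty t^{\beta-1}e^{Ct-\lambda(\xi+t)_+^2}\dd t$ is at most $Ce^{-\lambda\xi^2}$ for $\xi\ge0$ and at most $Ce^{C|\xi|}$ for $\xi<0$. This proves the claim for $I^\beta$.

For $\delta>0$, the function $Hf(z)=\int_\R\varphi(z-t)f(t)\dd t$ is entire. Put $\kappa=1/(1+2\delta\lambda)$ and move the line of integration to height $\kappa\eta$. Since $(1-\kappa)^2/(2\delta)+\lambda\kappa^2=\rho(\lambda)$, we get
\[
|Hf(z)|\le Ce^{C\eta+\rho(\lambda)\eta^2}\int_\R\varphi(\xi-t)e^{C|t|-\lambda t_+^2}\dd t.
\]
For $\xi<0$ the integral is at most $Ce^{C|\xi|}$. For $\xi\ge0$, completing the square bounds the part $t\ge0$ by $Ce^{C\xi-\rho(\lambda)\xi^2}$. The part $t<0$ is at most $Ce^{-\xi^2/(2\delta)}$, and $1/(2\delta)>\rho(\lambda)$.

(c) The Laplace transform $\int_\R e^{\omega t}f(t)\dd t$ converges absolutely for all large real $\omega$, and it determines $f$. The two operators multiply it by $e^{\delta\omega^2/2}$ and $\omega^{-\beta}$, respectively.
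\end{proof}

\subsection{The Formal Proof of Theorem~\ref{thm:G}}\label{app:G}

We take $M=1$ until the last step.

\paragraph{Step 1: One vertex.}
Let $a\sim P\in\cG$ and $0<\alpha\le1$. The density of $P$ is a finite sum $p=\sum_{\lambda>0}p_\lambda$, where $p_\lambda$ collects the terms of \eqref{eq:G} with variance $1/(2\lambda)$. Each $p_\lambda$ is either zero or strictly positive on $\R$. It belongs to $\cE_\lambda^+\cap\cE_\lambda^-$ because the $\nu_k$ have compact support.

For $\pm\eta>0$, the gamma integral shows that $\E(z-a)^{-\alpha}$ equals
\[
F^\pm(z)=\frac{e^{\mp\ii\pi\alpha/2}}{\Gamma(\alpha)}\int_0^\infty\omega^{\alpha-1}e^{\pm\ii\omega z}\,\E e^{\mp\ii\omega a}\dd\omega.
\]
The characteristic function has Gaussian decay, so $F^\pm$ is entire and lies in $\cE_0^\pm$. Replacing the characteristic function by $e^{-\omega}$ gives $(z\pm\ii)^{-\alpha}$. The difference $\omega^{\alpha-1}(\E e^{\mp\ii\omega a}-e^{-\omega})$ vanishes at $0$ and has an integrable derivative. By integration by parts and the Riemann--Lebesgue lemma, it contributes $o(1/|z|)$. Hence
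\begin{equation}\label{eq:asym}
(z\pm\ii)^\alpha F^\pm(z)\to1\quad\text{as $|z|\to\infty$ with $\pm\eta\ge0$.}
\end{equation}

Let $J=F^--F^+$. Taking boundary values on $\R$ gives $J=2\pi\ii p$ if $\alpha=1$, and $J(\xi)=2\ii\sin(\pi\alpha)\int_0^\infty t^{-\alpha}p(\xi+t)\dd t$ if $\alpha<1$. In both cases,
\begin{equation}\label{eq:J}
J=\sum_\lambda J_\lambda,\qquad J_\lambda=\frac{2\pi\ii}{\Gamma(\alpha)}I^{1-\alpha}p_\lambda\in\cE_\lambda^+\cap\cE_\lambda^-.
\end{equation}
Each nonzero $J_\lambda/\ii$ is strictly positive on $\R$. We write $F_n^\pm$, $J_n$ and $J_{n,\lambda}$ for the functions of the $n$th vertex, and define
\[
\Phi_w=\prod_{n=1}^N(F_n^++wJ_n),\qquad w\in\Cx.
\]

\paragraph{Step 2: The observed identity.}
Take two models with the same data distribution. Order them so that their noise variances satisfy $\delta:=\sigma^2-(\sigma')^2\ge0$. By characteristic functions, $x'$ is distributed as $x$ plus an independent $\mathcal N(0,\delta)$ variable. Let $\alpha_*=\min\{\alpha_0,\alpha_0'\}$ and
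\[
Q=\Gamma(\alpha_0)\,HI^{\alpha_0-\alpha_*},\qquad Q'=\Gamma(\alpha_0')\,I^{\alpha_0'-\alpha_*}.
\]
By \eqref{eq:asym}, the product $\prod_nF_n^\pm$ is $O((1+|z|)^{-\alpha_0})$ in its closed half-plane. So $I^{\alpha_0-\alpha_*}$ may be applied to it, and the result has polynomial growth and lies in $\cE_0^\pm$. These products and their primed versions are the only functions of grade zero to which we apply $I^\beta$. Thus, on every term below, $Q$ sends grade $\lambda$ to grade $\rho(\lambda)$, and $Q'$ preserves grades.

By the beta integral, $\Gamma(\alpha_0)I^{\alpha_0-\alpha_*}$ sends $(z-b)^{-\alpha_0}$ to $\Gamma(\alpha_*)(z-b)^{-\alpha_*}$. We apply this to \eqref{eq:prod}; Fubini's theorem is available because $x$ and $x'$ have all moments. Both $Q\Phi_0$ and $Q'\Phi_0'$ then equal $\Gamma(\alpha_*)\E(z-x')^{-\alpha_*}$ for $\eta>0$. By continuity they agree on $\R$.

\paragraph{Step 3: One identity yields a family.}
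We claim that
\begin{equation}\label{eq:family}
Q\Phi_w=Q'\Phi_w'\quad\text{on $\R$, for every $w\in\Cx$.}
\end{equation}
Both sides are polynomials in $w$, and they agree at $w=0$. It suffices to show that agreement at $w$ implies agreement at $w+1$.

Expand $\prod_n(F_n^\pm+w\sum_\lambda J_{n,\lambda})$, and let $\Phi_{w,\lambda}^\pm\in\cE_\lambda^\pm$ be the sum of the terms whose $J$-factors have total grade $\lambda$. Then
\[
\sum_\lambda\Phi^+_{w,\lambda}=\Phi_w,\qquad\sum_\lambda\Phi^-_{w,\lambda}=\Phi_{w+1}.
\]
Substituting $F_n^+=F_n^--J_n$ shows that $\Phi^+_{w,\lambda}-\Phi^-_{w,\lambda}$ is a finite sum of elements of spaces $\cE_\mu^-$ with $\mu>\lambda$.

For $\nu\ge0$, set
\[
X_\nu^\pm=Q\Phi^\pm_{w,\rho^{-1}(\nu)}-Q'(\Phi')^\pm_{w,\nu}\in\cE_\nu^\pm,
\]
omitting the first term if $\nu$ is outside the range of $\rho$. Since $\rho$ is strictly increasing, $X_\nu^+-X_\nu^-$ is a finite sum of elements of spaces $\cE_\mu^-$ with $\mu>\nu$.

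Agreement at $w$ means that $\sum_\nu X_\nu^+=0$. Lemma~\ref{lem:grade}(a) with the sign $+$ gives $X_\nu^+=0$ for each $\nu$. The same lemma with the sign $-$ then gives $X_\nu^-=0$. Summing over $\nu$ gives agreement at $w+1$, and \eqref{eq:family} follows.

\paragraph{Step 4: The number of vertices.}
The coefficient of $w^N$ in $Q\Phi_w$ is $Q\prod_nJ_n$. This is $\ii^N$ times a strictly positive function. The same argument applies to the second model, so comparing degrees in \eqref{eq:family} gives $N=N'$.

\paragraph{Step 5: The noise.}
Let $\Lambda$ be the set of $\lambda$ for which some $J_{n,\lambda}$ is nonzero. The coefficient of $w$ in $\Phi_w$ is $\sum_{\lambda\in\Lambda}\Psi_\lambda$, where
\[
\Psi_\lambda=\sum_nJ_{n,\lambda}\prod_{m\ne n}F_m^+\in\cE_\lambda^+.
\]
By \eqref{eq:asym}, every product of the $F_m^\pm(\xi)$ has positive real part for large $\xi>0$. Together with the positivity in \eqref{eq:J}, this shows that $\Psi_\lambda\ne0$ for $\lambda\in\Lambda$. The same holds for the second model. Lemma~\ref{lem:grade} and \eqref{eq:family} now give
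\begin{equation}\label{eq:Psi}
\Lambda'=\rho(\Lambda),\qquad Q\Psi_\lambda=Q'\Psi'_{\rho(\lambda)}\quad(\lambda\in\Lambda).
\end{equation}

Let $\mu=\min\Lambda$. Choose a vertex at which the grade $\mu$ occurs, and a grade $\lambda$ that occurs at a different vertex; possibly $\lambda=\mu$. Substitute $F_m^+=F_m^--J_m$ in $\Psi_\lambda$. Since $\mu$ is minimal, the component in $\cE_{\lambda+\mu}^-$ is
\[
-\sum_{n\ne m}J_{n,\lambda}J_{m,\mu}\prod_{l\ne n,m}F_l^-.
\]
It is nonzero by the same positivity argument. Hence $Q\Psi_\lambda$ has a nonzero component in $\cE^-_{\rho(\lambda+\mu)}$.

The corresponding expansion of $Q'\Psi'_{\rho(\lambda)}$ has only the grade $\rho(\lambda)$ and grades at least $\rho(\lambda)+\min\Lambda'=\rho(\lambda)+\rho(\mu)$. If $\delta>0$, then
\[
\rho(\lambda)<\rho(\lambda+\mu)<\rho(\lambda)+\rho(\mu).
\]
This contradicts \eqref{eq:Psi} and Lemma~\ref{lem:grade}(a). Therefore $\delta=0$.

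\paragraph{Step 6: The sum of the Dirichlet parameters.}
The two models now play symmetric roles. Suppose that $\beta=\alpha_0'-\alpha_0>0$. The leading coefficients in \eqref{eq:family} give
\[
\Gamma(\alpha_0)\prod_n(J_n/\ii)=\Gamma(\alpha_0')\,I^\beta\prod_n(J_n'/\ii).
\]
As $\xi\to-\infty$, the left side is $O(|\xi|^{-\alpha_0})$ by \eqref{eq:asym}. The integrand on the right is positive. Keeping only the range $\xi+t\in[0,1]$ bounds that side below by $c|\xi|^{\beta-1}$. Thus $\beta-1\le-\alpha_0$, that is, $\alpha_0'\le1$. This is excluded, so $\alpha_0=\alpha_0'$.

\paragraph{Step 7: The individual vertices.}
Identity \eqref{eq:family} has become $\Phi_w=\Phi_w'$, and it extends from $\R$ to $\Cx$. Regard both sides as polynomials in $w$ over the field of meromorphic functions. Their roots agree with multiplicity. After relabeling, we therefore have, for each $n$,
\[
h:=\frac{J_n'}{J_n}=\frac{(F_n')^+}{F_n^+}=\frac{(F_n')^-}{F_n^-}.
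\]
Since $\alpha_n,\alpha_n'\le1$, both $F_n^+$ and $(F_n')^+$ have strictly negative imaginary part in the upper half-plane. There $h$ is holomorphic and avoids $(-\infty,0]$. The last ratio gives the same conclusion in the lower half-plane. The first ratio shows that $h$ is finite and positive on $\R$.

Hence $h$ is entire, and $\sqrt h$ is entire with positive real part. By Liouville's theorem $h$ is constant. Now \eqref{eq:asym} forces $\alpha_n=\alpha_n'$ and $h=1$. Thus $J_n=J_n'$, and \eqref{eq:J} and Lemma~\ref{lem:grade} give $P_n=P_n'$.

\paragraph{Step 8: General $M$.}
For almost every $\bu\in\R^M$, we have $\bu^\top\bm C_k\bu>0$ for all the covariances in \eqref{eq:G} of both models. The scalar result applies to the projections along such $\bu$. It gives $N=N'$ and $\bu^\top\bSig\bu=\bu^\top\bSig'\bu$, so $\bSig=\bSig'$. It also gives a permutation $\pi$, depending on $\bu$, with
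\[
\alpha_n=\alpha'_{\pi(n)},\qquad\E e^{\ii\bu^\top\ba_n}=\E e^{\ii\bu^\top\ba'_{\pi(n)}}\quad\text{for all $n$.}
\]
Some permutation occurs on a set of positive measure. The characteristic functions are real analytic, so for that permutation they agree everywhere. \qed

\subsection{Proof of Proposition~\ref{prop:tau}}\label{app:tau}

Write the left side of \eqref{eq:tau} as $\sum_{k\ge1}m_k(\bu)/k$, with $m_k$ a homogeneous polynomial of degree $k$, and set $m_0=\alpha$. For complex $\bu$ with $\|\bu\|\le1/4$, the expectation in \eqref{eq:tau} is within $1/3$ of $1$. Its logarithm thus has modulus at most $1$. Cauchy's estimate gives $|m_k(\bu)|\le k(4\|\bu\|)^k$ on $\Cx^M$ for $k\ge1$. Hence
\[
\Xi(\bu)=\sum_{k\ge0}\frac{(-\ii)^km_k(\bu)}{k!}
\]
is entire of exponential type.

Let $K=\conv(\supp P)$. For real $\bu$, apply Fact~\ref{fact:mk} to $\bu^\top\ba$ on the interval $[l,l']=\bu^\top K$, and define
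\[
\tau_{\bu}(g)=\alpha g(l)+\int_l^{l'}\psi(t)\,\frac{\mathrm dg}{\mathrm dt}(t)\dd t.
\]
Expanding the logarithm of \eqref{eq:mk} at infinity shows that $m_k(\bu)=\tau_{\bu}(t^k)$. Therefore $\Xi(\bu)=\tau_{\bu}(e^{-\ii t})$, and
\begin{equation}\label{eq:Xi}
|\Xi(\bu)|\le1+2\|\bu\|,\qquad\bu\in\R^M.
\end{equation}
By the Paley--Wiener--Schwartz theorem \cite{schwartz}, an entire function of exponential type with polynomial growth on $\R^M$ is the Fourier transform of a compactly supported generalized function. Call it $\tau$. Its moments give $\langle\tau,1\rangle=\alpha$ and \eqref{eq:tau}. Density of polynomials gives uniqueness, and also $\langle\tau,g(\bu^\top\cdot)\rangle=\tau_{\bu}(g)$ for every smooth $g$ on $\R$.

We locate the support by a standard argument for the Radon transform; compare \cite{strichartz}. Fix $\bu_0$ and $b>\max\bu_0^\top K$. If $g$ is smooth and vanishes on $(-\infty,b]$, then $\langle\tau,g(\bu^\top\cdot)\rangle=0$ for all $\bu$ near $\bu_0$. Differentiating in $\bu$ yields
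\[
\big\langle\tau,\bx^{\bbe}g^{(|\bbe|)}(\bu_0^\top\bx)\big\rangle=0.
\]
Each such $g$ is a derivative, of any prescribed order, of another function of the same kind. Hence the product $g(\bu_0^\top\cdot)\tau$ annihilates all polynomials and is zero. It follows that $\supp\tau\subseteq\{\bx:\bu_0^\top\bx\le b\}$. Intersecting these half-spaces gives $\supp\tau\subseteq K$.

Finally, the Fourier transform of a smooth $g$ supported in the ball of radius $2$ is bounded by $C\|g\|_{C^{M+2}}(1+\|\bu\|)^{-M-2}$. Parseval's formula and \eqref{eq:Xi} give the stated bound. \qed

\subsection{Proof of Proposition~\ref{prop:stab}}\label{app:stab}

(a) Suppose that for every $k$ there is a pair with $D_k\le1/k$ that admits no such labeling. Pass to a subsequence along which all $2N$ vertex distributions converge weakly. Every point in the convex hull of a limiting support is a limit of points in the corresponding hulls. So both limiting models lie in $\cB$. Their noise-free data have the same moments, and hence the same distribution. By Theorem~\ref{thm:B}(a) the limiting models are equivalent. With the resulting labeling, $\dist(K_n,K_n')\to0$ along the subsequence, a contradiction.

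(b) The left side is at most $2$. We may therefore assume that $k$ exceeds any given constant and that $D_k\le1/k_0$. Use the labeling in (a), and put $\epsilon=\gamma/8\le1/4$. For $n\ne m$,
\[
\dist(K_n,K_m')\ge(r+\gamma)-\gamma/4-r=6\epsilon.
\]
The sets $U_n=K_n\cup K_n'$ are thus at least $6\epsilon$ apart.

First we compare the moments of $\tau$ and $\tau'$ in \eqref{eq:add}. Let $W$ be the Taylor polynomial of degree $k$ of $\E(1-\bu^\top\bx)^{-N}$, and define $W'$ likewise. Choose $\varrho>0$ with $(1-M\varrho)^{-N}=3/2$ and $M\varrho<1$. On the polydisc of radius $\varrho$, both $W$ and $W'$ are within $1/2$ of $1$, and $|W-W'|\le D_k/2$. So $|\log W-\log W'|\le D_k$ there. For $1\le|\bbe|\le k$, the coefficient of $\bu^{\bbe}$ in $\log W$ is $\langle\tau,\bx^{\bbe}\rangle(|\bbe|-1)!/\bbe!$. Cauchy's estimate and the equality of total masses give
\begin{equation}\label{eq:taumom}
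|\langle\tau-\tau',\bx^{\bbe}\rangle|\le k\varrho^{-k}D_k,\qquad|\bbe|\le k.
\end{equation}

Second, we isolate the $n$th vertex with a polynomial. Let $V$ be the $3\epsilon$-neighborhood of $U_n$, and let $\ell=\lfloor(k-1)/2\rfloor$. Consider the Landau kernel
\[
\kappa(\bx)=c_\ell\big(1-\|\bx\|^2/16\big)_+^\ell,\qquad\int\kappa=1,
\]
for which $c_\ell\le C\ell^{M/2}$. On the ball of radius $2$, the convolution $\kappa*1_V$ equals a polynomial $q$ of degree at most $2\ell$. The absolute values of its coefficients sum to at most $C^k$.

Outside the ball of radius $2\epsilon$, the kernel and its derivatives up to order $M+2$ are at most $Ce^{-ck}$. Points within $\epsilon$ of $U_m$, $m\ne n$, are at least $2\epsilon$ from $V$. Points within $\epsilon$ of $U_n$ are at least $2\epsilon$ from the complement of $V$. Therefore $q$ is within $Ce^{-ck}$ of $1$, in the $C^{M+2}$ norm, on the $\epsilon$-neighborhood of $U_n$. It is equally close to $0$ on the $\epsilon$-neighborhoods of the other $U_m$.

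By \eqref{eq:tau}, $\langle\tau_n,x_j\rangle=(\E\ba_n)_j$ for each coordinate $j$. Apply Proposition~\ref{prop:tau} to each $\tau_m$, using a cutoff that equals $1$ near $K_m$ and is supported in its $\epsilon$-neighborhood. We obtain
\[
|\langle\tau,x_jq\rangle-(\E\ba_n)_j|\le Ce^{-ck}.
\]
The same holds for the second model, with the same $q$. Since $x_jq$ has degree at most $k$, \eqref{eq:taumom} completes the proof. \qed

\subsection{The Lower Bounds in Theorem~\ref{thm:rate}}\label{app:low}

We use Le Cam's two-point bound \cite{tsybakov}. If the $T$-sample distributions of two models are within total variation $1/2$, the minimax error is at least $d(\bA(\theta),\bA(\theta'))/8$.

Start from the fixed vertices given by nondegeneracy, and keep vertices $3,\dots,N$ unchanged. Parameterize the line through the first two by arc length. Choose intervals $I_1,I_2$ around them, of a small constant length $\ell_0$. Any $P_1,P_2$ supported on these intervals give a model in the class. For small $\ell_0$, the identity permutation attains the minimum in $d$ between any two such models.

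First let $P_1$ place masses $1/2\pm1/(10\sqrt T)$ on the two endpoints of $I_1$, in either order. The data are no more informative than the $T$ endpoint labels, whose two distributions are within total variation $1/2$ by Pinsker's inequality. This proves $\mathcal R\ge cT^{-1/2}$. It also proves the lower bound in (a) whenever $b:=\sigma^2\log T$ is at most a constant. From now on, let $b$ exceed a large constant.

\emph{Matching moments.} Given $k\ge1$, let $h=\ell_0/k$. Let $t_0$ be the left endpoint of $I_1$. Divide $I_2$ into $k$ intervals of length $h$, with left endpoints $t_1,\dots,t_k$. Define
\[
w_j=\prod_{m\ne j}(t_j-t_m)^{-1},\qquad\zeta=\frac{1}{2\max_j|w_j|}\sum_{j=0}^kw_j1_{[t_j,t_j+h)}.
\]
The $w_j$ are the weights of a divided difference of order $k$, so $\int\zeta(t)t^m\dd t=0$ for $0\le m<k$. We have $2^{-k}\le|w_0|\le\gamma^{-k}$. For $j\ge1$,
\[
|w_j|\le\frac1{\gamma h^{k-1}(j-1)!(k-j)!}\le\frac{(2/h)^{k-1}}{\gamma(k-1)!}\le C^k.
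\]
Thus $|\int_{I_1}\zeta|\ge e^{-Ck}$.

Since $|\zeta|\le1/2$, Fact~\ref{fact:mk} supplies distributions $P_1,P_2$ with $\psi=1/2+\zeta$ on $I_1,I_2$. It also supplies $P_1',P_2'$ with $\psi=1/2-\zeta$. The means of $P_1$ and $P_1'$ differ by at least $e^{-Ck}$. On the other hand, \eqref{eq:mk} gives
\[
\frac{F_1(z)F_2(z)}{F_1'(z)F_2'(z)}=\exp\int\frac{2\zeta(t)}{z-t}\dd t=1+O(z^{-k-1}).
\]
By Fact~\ref{fact:dir}(a), the uniformly weighted average of the first two vertices has the same moments up to degree $k$ in both models. By Fact~\ref{fact:dir}(c), so does $\bx$.

\emph{Total variation.} Expand the likelihood ratio of $\mathcal N(\bx,\sigma^2\bm I)$ to $\mathcal N(\bm0,\sigma^2\bm I)$ in Hermite polynomials. The $m$th term is a homogeneous polynomial of degree $m$ in $\bx$, and its Gaussian $L^2$ norm is $(\|\bx\|/\sigma)^m/\sqrt{m!}$. After averaging over $\bx$, the terms with $m\le k$ agree in the two models. Since $\|\bx\|\le1$, the total variation for one data point is at most
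\[
\sum_{m>k}\frac{\sigma^{-m}}{\sqrt{m!}}\le\sum_{m>k}\Big(\frac e{\sigma^2m}\Big)^{m/2}.
\]
Take $k=\lceil8L\rceil$. For large $b$, we have $\sigma^2k\ge8b/\log(e+b)\ge e\sqrt{e+b}$. The sum is then at most $\sum_{m>k}(e+b)^{-m/4}\le(e+b)^{-k/4}\le T^{-2}$. The total variation for $T$ points is at most $1/T\le1/2$, and so $\mathcal R\ge ce^{-CL}$. \qed

\subsection{The Upper Bound in Theorem~\ref{thm:rate}(b)}\label{app:root}

The bound is trivial for $\sigma>1$, so assume $\sigma\le1$. We project all final vertex estimates onto the unit ball, which keeps the error at most $2$.

\emph{Reduction to one dimension.} Use half the data to compute the moment fit $\hat\theta\in\cS$ with $k=k_0$. By \eqref{eq:fit}, Markov's inequality and Proposition~\ref{prop:stab}(a), the following holds with probability at least $1-CT^{-1/2}$. After relabeling, every $K_m$ lies within $r+\gamma/4$ of its fitted counterpart $\hat K_m$. Condition on a first half for which this holds.

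Fix $n$. A slab of width $2r+\gamma$ separates $\hat K_n$ from the other fitted sets. Let $\bu_0^\top\bx=b$ be its middle hyperplane, with $\|\bu_0\|=1$ and $\hat K_n$ on the positive side. Put $\epsilon=\gamma/32$. For every unit vector $\bu$ within $\gamma/8$ of $\bu_0$,
\[
\bu^\top K_n\subseteq[b+4\epsilon,1],\qquad\bu^\top K_m\subseteq[-1,b-4\epsilon]\quad(m\ne n).
\]
We can choose $M$ such vectors that form a matrix with inverse bounded by a constant. It therefore suffices to estimate $\E a_n$ in one projected scalar model, using the second half of the data.

\emph{A contour formula.} Let $U$ be the union of the two intervals above. Let $\mathcal O$ be the counterclockwise circle with diameter $[b,2]$, which is at distance at least $4\epsilon$ from $U$. For $z$ outside the interval containing $a_m$,
\[
F_m(z)=\E\frac{\bar z-a_m}{|z-a_m|^2}=(\bar z-\tilde a)\,\E|z-a_m|^{-2}
\]
for some $\tilde a$ in that interval. So $F_m$ has no zeros off its interval, and $F=\prod_mF_m$ satisfies $|F|\ge c_0$ on $\mathcal O$ for a known constant $c_0>0$. For $m\ne n$, the ratio $\partial_zF_m/F_m$ is holomorphic inside $\mathcal O$. The ratio $-\partial_zF_n/F_n$ is holomorphic outside $\mathcal O$, with expansion $1/z+\E a_n/z^2+\cdots$. Consequently,
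\begin{equation}\label{eq:contour}
\E a_n=-\frac1{2\pi\ii}\oint_{\mathcal O}z\,\frac{\partial_zF(z)}{F(z)}\dd z.
\end{equation}

\emph{Estimating $F$ on the circle.} Choose a smooth $\chi$ that equals $1$ within distance $\epsilon$ of $U$ and vanishes beyond distance $2\epsilon$, with derivatives up to order $N$ bounded by a constant. Let $g_1,g_2$ be independent standard Gaussians. For $z\in\mathcal O$, define
\[
f_z(t)=\chi(t)\,\E\,\frac{1\{|\sigma g_2|\le\epsilon\}}{z-t-\ii\sigma g_2}.
\]
On the support of $\chi$, the denominator has modulus at least $\epsilon$. Let $\hat F(z)$ be the sample mean of $f_z^{(N-1)}(y)/(N-1)!$, the derivative being taken in $t$. The summands and their $z$-derivatives are bounded. So $\hat F(z)$ and $\partial_z\hat F(z)$ have variance at most $C/T$.

To bound the bias, set $e_z(t)=\E f_z(t+\sigma g_1)-1/(z-t)$ near $U$. The divided difference of $1/(z-t)$ at $a_1,\dots,a_N$ is $\prod_m(z-a_m)^{-1}$. Fact~\ref{fact:dir}(b) therefore gives
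\[
\E\hat F(z)-F(z)=\E\,e_z[a_1,\dots,a_N].
\]
Let $t$ be within $\epsilon/2$ of $U$. On the event $\sigma|g_1+\ii g_2|<\epsilon/2$, the integrand defining $\E f_z^{(j)}(t+\sigma g_1)$ is
\[
j!\,\big(z-t-\sigma(g_1+\ii g_2)\big)^{-j-1}.
\]
By the mean value property, its conditional mean on that event is $j!(z-t)^{-j-1}$. The complementary event has probability $e^{-\epsilon^2/(8\sigma^2)}$, and the integrand is bounded there. Hence $|e_z^{(j)}(t)|\le Ce^{-c/\sigma^2}$ for $0\le j<N$. The same argument applies to $\partial_ze_z$.

Multiply $e_z$ by a cutoff that equals $1$ near $U$ and is supported within $\epsilon/2$ of $U$. This leaves its divided differences on $U$ unchanged, and Fact~\ref{fact:dir}(b) bounds them by $Ce^{-c/\sigma^2}$. Treating $\partial_ze_z$ in the same way, we obtain, for every $z\in\mathcal O$,
\[
\E|\hat F-F|+\E|\partial_z\hat F-\partial_zF|\le C\big(T^{-1/2}+e^{-c/\sigma^2}\big).
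\]

Finally, replace the ratio in \eqref{eq:contour} by $\partial_z\hat F/\hat F$ where $|\hat F|\ge c_0/2$, and by zero elsewhere. The pointwise error is at most $C(|\hat F-F|+|\partial_z\hat F-\partial_zF|)$. Integrating over $\mathcal O$ and taking the real part gives an estimate with the required expected error. \qed

\end{document}
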